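\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{Ties in the Generalized Chinese Restaurant Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Generalized Chinese Restaurant Process with parameters $\alpha\in(0,1)$ and $\theta>-\alpha$, a given size $k\gg n^{\alpha/(1+\alpha)}$ is unlikely to occur at time $n$. We ask how far beyond this scale several parts can share a size as the process evolves. For fixed $r\geq2$, let $T_n$ be the largest size shared by $r$ parts at time $n$. We give a series test that decides, for every nondecreasing sequence $b_n$, whether $T_n\geq b_n$ infinitely often. The test takes different forms for $r=2$, $r=3$ and $r\geq4$. We also find the almost sure lower envelope of $T_n$, with its exact constant. The upper and lower envelopes have different exponents. Finally, we prove a limit law, as $j\to\infty$, for the last time at which $r$ of the $j$ largest parts are tied. For $r=2$ this time is of order $j^{4+1/\alpha}$.
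\end{abstract}

\maketitle

\section{Introduction}

The \emph{Generalized Chinese Restaurant Process} (GCRP) is a growing sequence of random partitions $\sP_n$ of $[n]:=\{1,\dots,n\}$. It is a standard model for data with power-law frequencies \cite{Pitman}. Throughout this paper its parameters satisfy $\alpha\in(0,1)$ and $\theta>-\alpha$. The number of parts then grows like $Vn^\alpha$ for a random $V>0$, and the number $N_n(k)$ of parts of size $k$ is roughly proportional to $Vn^\alpha k^{-1-\alpha}$. Pereira, Oliveira and Ribeiro \cite{POR} proved that this power law holds simultaneously for all $k$ up to a power of $n$, and they controlled the total number of parts simultaneously at all times.

For $k\gg n^{\alpha/(1+\alpha)}$ the power law predicts far less than one part of size $k$. But there are many sizes and many times, so coincidences must occur. How large can a size shared by several parts be, if we watch all sizes at all times? We fix $r\geq 2$ and study the trajectory of
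\[
T_n:=\max\{k:N_n(k)\geq r\}.
\]
To our knowledge its almost sure behavior has not been considered before.

Our main result, Theorem \ref{thm:main}, characterizes the nondecreasing sequences that $T_n$ reaches infinitely often. Theorem \ref{thm:lower} gives the lower envelope. Together they imply that, almost surely,
\begin{equation}\label{eq:exponents}
\liminf_{n\to\infty}\frac{\log T_n}{\log n}=\frac{r\alpha}{r\alpha+r-1},
\qquad
\limsup_{n\to\infty}\frac{\log T_n}{\log n}=
\begin{cases}
\dfrac{4\alpha}{4\alpha+1},&r=2,\\[3mm]
\dfrac{r\alpha}{r\alpha+r-2},&r\geq3.
\end{cases}
\end{equation}
At a fixed large time one sees the smaller exponent with high probability, so the larger one is due to exceptional times. We also determine how long ties persist among the $j$ largest parts when $j$ is large (Theorem \ref{thm:last}).

The proofs use a Poisson construction of the process and Janson's inequality. The differences between the sizes of $r$ given parts form a random walk in dimension $r-1$, which has a small drift when the parts have similar frequencies. The cases $r=2$, $r=3$ and $r\geq4$ of our results reflect the behavior of random walks in dimensions one, two, and at least three.

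Section \ref{sec:model} describes the model. Section \ref{sec:results} states the theorems, compares them with earlier work and outlines the proofs. Section \ref{sec:tools} contains two general tools, and Section \ref{sec:lower} treats the lower envelope. Section \ref{sec:prelim} studies the last tie of $r$ given parts. Its estimates are used in Sections \ref{sec:main} and \ref{sec:last} to prove Theorems \ref{thm:main} and \ref{thm:last}. We end with some remarks and an appendix with two routine estimates.

\medskip
\noindent{\bf Notation:} We write $\N=\{1,2,\dots\}$, and $\Rightarrow$ denotes convergence in distribution. The maximum or supremum of the empty set is $0$. The letter $C$ stands for a finite positive constant that may change from line to line. It may depend on $\alpha,\theta,r$ and on any parameter that has been declared fixed.

\section{The model}\label{sec:model}

\subsection{Definitions}
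Think of the parts of $\sP_n$ as tables and of their elements as customers, and let $V_n$ be the number of tables. We start from $\sP_1=\{\{1\}\}$. Given the past, customer $n+1$ joins an existing table $A$ with probability $(|A|-\alpha)/(n+\theta)$, and opens a new table with probability $(\alpha V_n+\theta)/(n+\theta)$. This defines GCRP$(\alpha,\theta)$. We set
\[
N_n(k):=|\{A\in\sP_n:|A|=k\}|.
\]

The integer $r\geq2$ is fixed from now on and is mostly omitted from the notation. Besides $T_n$, we consider the following random times. List the part sizes of $\sP_n$ in nonincreasing order, with multiplicity, and keep the first $j$ entries (all of them if $V_n<j$). Then
\[
L_j:=\sup\{n:\text{some value occurs at least $r$ times in this list}\}.
\]

\subsection{Different ranges of sizes}
Put
\[
c_\alpha:=\frac{\alpha}{\Gamma(1-\alpha)},\qquad p_k:=c_\alpha\frac{\Gamma(k-\alpha)}{k!}\sim c_\alpha k^{-1-\alpha}.
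\]
The limit $V:=\lim V_n/n^\alpha$ exists and lies in $(0,\infty)$ almost surely, and $N_n(k)\sim p_kVn^\alpha$ for each fixed $k$ \cite[Chapter 3]{Pitman}. For a single sequence $k=k(n)\to\infty$ there are three regimes \cite{BKW,GW}.
\begin{itemize}
\item If $k\ll n^{\alpha/(1+\alpha)}$, then $N_n(k)/(p_kn^\alpha)\Rightarrow V$.
\item If $k\sim yn^{\alpha/(1+\alpha)}$ with $y>0$, then $N_n(k)$ has a mixed Poisson limit.
\item If $k\gg n^{\alpha/(1+\alpha)}$, then $N_n(k)\to0$ in probability.
\end{itemize}
All the exponents in (\ref{eq:exponents}) belong to the third regime.

\subsection{Some background}\label{sec:poisson}
We use the classical construction of the GCRP from a stable subordinator. Let $\Pi_x$ be the law of a Poisson counting process $Y=(Y(t))_{t\geq0}$ of rate $x$. Under a probability measure $\bP$, let $\eta$ be a Poisson point process of pairs $(x,Y)$ with intensity
\[
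\nu(dx,dY):=c_\alpha x^{-1-\alpha}\,dx\,\Pi_x(dY),\qquad x>0.
\]
We call $(x,Y)$ a \emph{table}, $x$ its \emph{weight} and $Y(t)$ its \emph{size} at time $t$. The sum $S$ of all weights is finite. Given the weights, the jump times $t_1<t_2<\cdots$ of all tables form a Poisson process of rate $S$, and each jump independently belongs to a table with probability proportional to its weight. Seat customer $n$ at the table that jumps at time $t_n$.

By \cite[Propositions 6 and 14]{PY}, the ranked weights divided by $S$ have the Poisson--Dirichlet law $\mathrm{PD}(\alpha,\theta)$ under the measure
\begin{equation}\label{eq:tilt}
d\Pp:=\frac{S^{-\theta}}{\bE[S^{-\theta}]}\,d\bP.
\end{equation}
Sampling from $\mathrm{PD}(\alpha,\theta)$ produces GCRP$(\alpha,\theta)$ \cite[Chapter 3]{Pitman}, so this is the law of our seating process under $\Pp$. Since $\Pp$ and $\bP$ are equivalent, \emph{almost sure statements may be proved under $\bP$}.

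Under $\bP$, the numbers of tables of sizes $k=1,2,\dots$ at time $t$ are independent Poisson variables with means $\nu(Y(t)=k)=p_kt^\alpha$. The number of nonempty tables is a Poisson process with mean function $t^\alpha$. The law of large numbers therefore gives
\begin{equation}\label{eq:clock}
t_n\sim n/S\quad\text{and}\quad V=S^{-\alpha}\qquad\text{almost surely.}
\end{equation}

\section{Results}\label{sec:results}

Write $D:=r(1+\alpha)-1$. A first moment computation (Lemma \ref{lem:fixed}) shows that
\begin{equation}\label{eq:fixed}
\Pp(T_n\geq K)\leq Cn^{r\alpha}K^{-D}\qquad(n,K\geq1).
\end{equation}
So at a fixed time $T_n$ is at most of order $n^{r\alpha/D}$. Our first result says exactly how far below this scale the trajectory falls.

\begin{theorem}[Proven in Section \ref{sec:lower}]\label{thm:lower}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $r\geq2$. In GCRP$(\alpha,\theta)$, almost surely,
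\[
\liminf_{n\to\infty}\;T_n\left(\frac{\log n}{n^{r\alpha}}\right)^{1/D}=\left(\frac{(c_\alpha V)^r}{r\alpha\cdot r!}\right)^{1/D}.
\]
\end{theorem}

The upward fluctuations are much larger. To describe them, define for $x>0$
\[
g(x):=\begin{cases}\sqrt x,&r=2,\\ x\log(1+x),&r=3,\\ x^{r-2},&r\geq4.\end{cases}
\]
This function is regularly varying, with index $d:=1/2$ if $r=2$ and $d:=r-2$ if $r\geq3$.

\begin{theorem}[Main; proven in Section \ref{sec:main}]\label{thm:main}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $r\geq2$, and let $b_n\geq1$ be a deterministic nondecreasing sequence. In GCRP$(\alpha,\theta)$, the probability that $T_n\geq b_n$ for infinitely many $n$ is $0$ if the series
\begin{equation}\label{eq:test}
\sum_{n\geq1}\frac{1}{n\,g(b_n)}\left(\frac n{b_n}\right)^{r\alpha}
\end{equation}
converges, and is $1$ if it diverges.
\end{theorem}

In terms of the counts $N_n(k)$, this has the following consequence.

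\begin{corollary}\label{cor:stairs}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $\alpha/(1+\alpha)<\beta<1$. Almost surely,
\[
\limsup_{n\to\infty}\,\max_{k\geq n^\beta}N_n(k)=
\begin{cases}
\left\lfloor\dfrac{2\beta}{(1+\alpha)\beta-\alpha}\right\rfloor,&\beta\leq\dfrac{4\alpha}{4\alpha+1},\\[4mm]
1,&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
Take $b_n=n^\beta$. For $r=2$, the series diverges if and only if $\beta\leq4\alpha/(4\alpha+1)$. For $r\geq3$, it diverges if and only if $r\leq2\beta/((1+\alpha)\beta-\alpha)$, and this ratio exceeds $2$. Finally, the maximum is eventually at least $1$ because the largest table grows linearly.
\end{proof}

By contrast, (\ref{eq:fixed}) shows that at a fixed time the same maximum is at most $\beta/((1+\alpha)\beta-\alpha)$, with probability tending to one.

Our last theorem involves the constants
\begin{equation}\label{eq:kappa}
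\kappa_2:=\frac2{\sqrt\pi},\qquad\kappa_3:=\frac\pi{\sqrt3},\qquad
\kappa_r:=\bigg((r-2)\,(r-1)!\sum_{m\geq0}\frac{(rm)!}{(m!)^r\,r^{rm}}\bigg)^{-1}\quad(r\geq4).
\end{equation}

\begin{theorem}[Proven in Section \ref{sec:last}]\label{thm:last}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $r\geq2$. Define $k_j>0$ by $g(k_j)=\kappa_r(\alpha j)^r/(r\alpha+d)$. In GCRP$(\alpha,\theta)$, as $j\to\infty$,
\[
\left(V,\ \Big(\frac{V}{\Gamma(1-\alpha)\,j}\Big)^{1/\alpha}\,\frac{L_j}{k_j}\right)\Rightarrow(V,\Phi),
\]
where $\Phi$ is independent of $V$ and $\Pp(\Phi\leq y)=\exp(-y^{-d})$ for $y>0$.
\end{theorem}

Thus $L_j$ has order $j^{4+1/\alpha}$ for $r=2$, order $j^{3+1/\alpha}/\log j$ for $r=3$, and order $j^{r/(r-2)+1/\alpha}$ for $r\geq4$. For $r=2$ the theorem gives
\[
\frac{L_j}{j^{4+1/\alpha}}\Rightarrow\frac{16\alpha^4}{\pi(4\alpha+1)^2}\left(\frac{\Gamma(1-\alpha)}V\right)^{1/\alpha}\frac1{\mathcal E^2},
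\]
with $\mathcal E$ a standard exponential variable independent of $V$. This case describes when the ranking of the tables settles. A table must tie with another before passing it, so none of the $j$ largest tables is overtaken after time $L_{j+1}$.

\subsection{Related work}
Our question is prompted by \cite{POR}, whose estimates on $N_n(k)$ are uniform over $k=o(n^{\alpha/(2\alpha+4)}/(\log n)^{1/(\alpha+2)})$. That paper ends by pointing to larger sizes and to the largest parts as subjects for further study. For fixed $k$, Bercu and Favaro \cite{BF} have since obtained Gaussian fluctuations and laws of the iterated logarithm. Banderier, Kuba and Wallner \cite{BKW} found the transition at $n^{\alpha/(1+\alpha)}$. Garza and Wang \cite{GW} proved functional limit theorems below and at the transition, for one size $k(n)$ in a time window of length of order $n/k(n)$. Above the transition these papers give $N_n(k(n))\to0$ in probability. Our theorems concern that range, and they involve all its sizes and all times at once.

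The closest work that we know is by Krapivsky and Redner \cite{KR}. They consider the largest repeated degree in a scale-free network of fixed size, which they call the last dimer. They predict its order by treating the degree counts as independent Poisson variables, and they remark that such statistics need not be monotone as the network grows. Their exponent corresponds to the one in (\ref{eq:fixed}).

Ranking at a fixed sample size has also been studied. Dyer and Owen \cite{DO} show that for independent Poisson counts with means proportional to $i^{-1/\alpha}$, the sample size needed to order the first $j$ counts correctly is $j^{2+1/\alpha}$, up to a logarithm. Our exponent $4+1/\alpha$ is larger because the Poisson--Dirichlet frequencies contain unusually close pairs. The same spacing effect appears in work of Cirkovic, Wang and Cline \cite{CWC}. They give a sufficient condition, with an analogous exponent, for the top degrees of an inhomogeneous random graph to be ordered like the weights.

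Ties in a two-color P\'olya urn are studied in \cite{ABK,Wallstrom,JFRT}. Decomposing at the last tie, as we do in Section \ref{sec:prelim}, is a standard device that is also used in \cite{JFRT}. Lemma \ref{lem:escape} is a version, with a small random drift, of the classical non-return estimates for random walks \cite{DE}.

\subsection{Proof outline}
Ties at sizes near $K$ are created and destroyed about $K$ times faster than $n$ doubles. So there are about $K$ nearly independent chances per doubling to see no tie above $K$. Each has probability about $e^{-F}$, where $F$ is the expected number of such ties. The lower envelope is the solution of $F=\log K$.

The same count of chances gives the wrong upper envelope when $r\leq3$, because $r$ tables that tie once then tie many times. We count each set of $r$ tables only once, at its \emph{last} tie. An exact computation shows that the expected number of sets with weights of order $\eps$ that tie at some size above $K$ has order $\eps^{-r\alpha}/g(K)$. Taking $K=b_n$ and $\eps=b_n/n$ explains the series (\ref{eq:test}).

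We then show that two such sets rarely share a table, so that Janson's inequality applies. Tables in disjoint ranges of weights are independent. This gives both the divergent half of Theorem \ref{thm:main} and the independence in Theorem \ref{thm:last}.

\section{Two probabilistic tools}\label{sec:tools}

Let $H$ be a measurable symmetric set of $r$-tuples $\z=(z_1,\dots,z_r)$ of tables. Let $W(H)$ be the number of $r$-element subsets of $\eta$ that belong to $H$. By the multivariate Mecke formula \cite[Theorem 4.4]{LP},
\[
\lambda(H):=\bE[W(H)]=\nu^r(H)/r!.
\]
For $\z\in H$, let $B_\z$ be the number of $r$-element sets in $H$ that consist of $q$ of the $z_i$ and $r-q$ points of $\eta$, for some $1\leq q\leq r-1$. Define
\[
\Delta(H):=\frac1{r!}\int_H\bP(B_\z\geq1)\,\nu^r(d\z).
\]
Both $\lambda$ and $\Delta$ are nondecreasing in $H$. The next lemma is Janson's inequality \cite{Janson} for a Poisson process. We adapt his argument for completeness.

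\begin{lemma}\label{lem:janson}
If $\lambda(H)<\infty$, then $e^{-\lambda(H)}\leq\bP(W(H)=0)\leq e^{-\lambda(H)+\Delta(H)}$.
\end{lemma}

\begin{proof}
Drop $H$ from the notation and put $\Psi(s):=\bE[e^{-sW}]$. The Mecke formula gives
\[
-\Psi'(s)=\frac{e^{-s}}{r!}\int_H\bE\big[e^{-sW}e^{-sB_\z}\big]\,\nu^r(d\z).
\]
The expectation is at most $\Psi(s)$. Both of its factors are bounded decreasing functions of $\eta$, so they are positively correlated by the Harris--FKG inequality \cite[Theorem 20.4]{LP}. The expectation is therefore at least $\Psi(s)\bP(B_\z=0)$. Hence
\[
(\lambda-\Delta)e^{-s}\leq-(\log\Psi)'(s)\leq\lambda e^{-s},
\]
and we integrate over $s\in(0,\infty)$.
\end{proof}

The second tool lets us pass between sizes and weights.

\begin{lemma}[Proven in the appendix]\label{lem:lln}
Fix $\xi,\delta\in(0,1)$. Almost surely, for all large $t$, every table $(x,Y)$ of $\eta$ satisfies
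\[
|Y(t)-xt|\leq\xi xt+t^\delta.
\]
\end{lemma}

\section{The lower envelope}\label{sec:lower}

Let $U_t$ be the largest positive size shared by $r$ tables at time $t$. The expected number of $r$-element sets of tables with a common size at least $K$ at time $t$ is
\[
F(t,K):=\frac{t^{r\alpha}}{r!}\sum_{k\geq K}p_k^r\sim\frac{c_\alpha^r\,t^{r\alpha}}{r!\,D\,K^D}\qquad(K\to\infty).
\]
For $y>0$ and $t>1$ define
\[
K_y(t):=\left(\frac{c_\alpha^r\,t^{r\alpha}}{y\,r\alpha\,r!\,\log t}\right)^{1/D}.
\]
If $y$ is fixed, $K=K_y(s)$ and $s\to\infty$, then
\begin{equation}\label{eq:F}
F(s,K)\sim y\log K\qquad\text{and}\qquad\max_{k\geq K}p_ks^\alpha\leq C\Big(\frac{\log K}K\Big)^{1/r}.
\end{equation}

\subsection{Bounds in continuous time}

\begin{lemma}\label{lem:low1}
Almost surely, $\liminf_{t\to\infty}U_t/K_1(t)\geq1$.
\end{lemma}

\begin{proof}
Fix $y>1$ and $\xi\in(0,y-1)$. Let $s$ be large and $K=K_y(s)$. Cut $[s,(1+\xi)s]$ into $\lceil K^{1+\xi}\rceil$ equal intervals, and let $[t,t']$ be one of them. The numbers of tables with $Y(t)=Y(t')=k$, for $k\in\N$, are independent Poisson variables with means
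\[
\mu_k=\int_0^\infty e^{-xt'}\frac{(xt)^k}{k!}\,c_\alpha x^{-1-\alpha}\,dx=p_kt^\alpha(t/t')^{k-\alpha}.
\]
Uniformly over the intervals and over $K\leq k\leq K\log K$, we have $\mu_k\geq(1-o(1))p_ks^\alpha$ and $\mu_k=o(1)$. If $U$ is below $K$ somewhere in $[t,t']$, then all these variables with $k\geq K$ are less than $r$. By (\ref{eq:F}), this has probability at most
\[
\exp\bigg(-\sum_{K\leq k\leq K\log K}e^{-\mu_k}\frac{\mu_k^r}{r!}\bigg)\leq K^{-y+o(1)}.
\]
So $U$ is below $K$ somewhere in $[s,(1+\xi)s]$ with probability at most $K^{1+\xi-y+o(1)}$. This is summable along $s=(1+\xi)^i$. By the Borel--Cantelli lemma, the limit inferior is at least $y^{-1/D}(1+\xi)^{-r\alpha/D}$. Now let $y\downarrow1$.
\end{proof}

\begin{lemma}\label{lem:low2}
Almost surely, $\liminf_{t\to\infty}U_t/K_1(t)\leq1$.
\end{lemma}

\begin{proof}
Fix $y\in(0,1)$ and $\xi:=(1-y)/2$. Let $s$ be large and $K=K_y(s)$. Consider the times
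\[
s_m:=s\,(1+mK^{\xi/2-1}),\qquad1\leq m\leq K^{1-\xi},
\]
and note that $s_m\sim s$ uniformly in $m$. Let $H_m$ be the set of $r$-tuples with a common size at least $K$ at time $s_m$, and let $A_m:=\{W(H_m)=0\}=\{U_{s_m}<K\}$. Since $\lambda(H_m)=F(s_m,K)\sim y\log K$, Lemma \ref{lem:janson} gives
\begin{equation}\label{eq:firstA}
\sum_m\bP(A_m)\geq K^{\xi+o(1)}\to\infty.
\end{equation}

We now show that these events are nearly pairwise independent. Let $m<m'$. Under $\nu$ conditioned on $Y(s_m)=k\geq K$, the variable $xs_m$ is Gamma with shape $k-\alpha$. Given $x$, the increment $Y(s_{m'})-Y(s_m)$ is Poisson with mean at least $xs_mK^{\xi/2-1}/2$. The atoms of a Poisson law of mean $v$ are at most $Cv^{-1/2}$. Averaging over $x$, the atoms of the increment are at most $CK^{-\xi/4}$. The $r$ tables of a tuple have independent increments, so
\[
\lambda(H_m\cap H_{m'})\leq CK^{-\xi/4}\lambda(H_m)=o(1).
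\]
Next, take $H=H_m\cup H_{m'}$ and $\z\in H$. If $B_\z\geq1$, then at time $s_m$ or $s_{m'}$ some table of $\eta$ has the same size as one of the $z_i$, and this size is at least $K$. By (\ref{eq:F}),
\[
\Delta(H)\leq\lambda(H)\cdot2r\max_{k\geq K}p_k(2s)^\alpha=o(1).
\]
The two bounds of Lemma \ref{lem:janson} now give, uniformly in $m<m'$,
\[
\bP(A_m\cap A_{m'})\leq e^{-\lambda(H_m)-\lambda(H_{m'})+o(1)}\leq(1+o(1))\,\bP(A_m)\bP(A_{m'}).
\]
By (\ref{eq:firstA}) and the second moment method, $\bP(\bigcup_mA_m)\to1$ as $s\to\infty$. Hence this union occurs for infinitely many $s\in\N$, almost surely, and the limit inferior is at most $y^{-1/D}$. Now let $y\uparrow1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
For $t_n\leq t<t_{n+1}$ we have $U_t=T_n$. By (\ref{eq:clock}), such $t$ satisfy $t^\alpha\sim Vn^\alpha$ and $\log t\sim\log n$. The theorem follows from Lemmas \ref{lem:low1} and \ref{lem:low2}.\qed

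\section{Preliminary estimates for the last tie of $r$ tables}\label{sec:prelim}

Say that $\z=((x_i,Y_i))_{i\leq r}$ \emph{ties at level} $k\in\N$ if $Y_1(t)=\dots=Y_r(t)=k$ for some $t$. Let $\ell=\ell(\z)$ be the supremum of these levels. We also set
\[
w:=\frac1r\sum_{i=1}^rx_i,\qquad u_i:=\frac{x_i}{rw},\qquad\rho:=\prod_{i=1}^r(ru_i).
\]
Then $\rho\leq1$, with equality only if all the weights are equal.

Fix the weights, and label each successive arrival at these $r$ tables by the table that receives it. The labels are i.i.d.\ with law $u=(u_1,\dots,u_r)$. A tie at level $m$ occurs exactly when each label appears $m$ times among the first $rm$. This has probability $a_m(r)\rho^m$, where, for $q\in\N$,
\begin{equation}\label{eq:am}
a_m(q):=\frac{(qm)!}{(m!)^q\,q^{qm}}\sim\sqrt q\,(2\pi m)^{-(q-1)/2}\qquad(m\to\infty).
\end{equation}
In particular $\ell<\infty$ for $\nu^r$-almost every $\z$. The ties form a renewal process, so after a tie the probability that no further tie occurs is $1/G(\rho)$, where
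\[
G(\rho):=\sum_{m\geq0}a_m(r)\rho^m.
\]

\subsection{The probability that a tie is the last one}
Let $u^{(k)}$ have the Dirichlet distribution with all $r$ parameters equal to $k-\alpha$. Let $\rho_k$ be the corresponding value of $\rho$, and put $e_k:=\bE[1/G(\rho_k)]$.

\begin{lemma}\label{lem:escape}
As $k\to\infty$,
\[
e_k\sim\frac1{\sqrt{\pi k}}\quad(r=2),\qquad e_k\sim\frac{2\pi}{\sqrt3\,\log k}\quad(r=3),\qquad e_k\to\frac1{G(1)}>0\quad(r\geq4).
\]
\end{lemma}

\begin{proof}
Write $u^{(k)}$ as a vector of i.i.d.\ Gamma variables divided by their sum. By the central limit theorem, $(\sqrt k\,(ru_i^{(k)}-1))_{i\leq r}\Rightarrow(Z_i-\bar Z)_{i\leq r}$, where the $Z_i$ are independent standard Gaussians with average $\bar Z$. The coordinates on the left sum to zero, so expanding $\log\rho_k$ to second order gives
\begin{equation}\label{eq:chi}
k(1-\rho_k)\Rightarrow\tfrac12\chi^2_{r-1}.
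\end{equation}
The formula for Dirichlet moments also gives
\begin{equation}\label{eq:rhomean}
\bE[1-\rho_k]=1-\prod_{i=0}^{r-1}\frac{r(k-\alpha)}{r(k-\alpha)+i}\leq\frac Ck.
\end{equation}

If $r=2$, then $1/G(\rho)=\sqrt{1-\rho}$. By (\ref{eq:rhomean}), the variables $\sqrt{k(1-\rho_k)}$ are bounded in $L^2$. So (\ref{eq:chi}) implies $\sqrt k\,e_k\to\bE|Z_1|/\sqrt2=1/\sqrt\pi$.

If $r=3$, then (\ref{eq:am}) gives $G(\rho)\sim\frac{\sqrt3}{2\pi}\log\frac1{1-\rho}$ as $\rho\uparrow1$. By (\ref{eq:chi}), $(\log k)/G(\rho_k)\to2\pi/\sqrt3$ in probability. This ratio is bounded by a constant on $\{1-\rho_k\leq k^{-1/2}\}$. On the complement it is at most $\log k$, and the complement has probability at most $Ck^{-1/2}$ by (\ref{eq:rhomean}). So the expectations converge as well.

If $r\geq4$, then $G(1)<\infty$ by (\ref{eq:am}), and bounded convergence applies.
\end{proof}

\subsection{The first moment}
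For $\eps,K>0$ we write
\[
\Lambda(\eps,K):=\frac{\eps^{-r\alpha}}{g(K)}.
\]

\begin{lemma}\label{lem:first}
There is a bounded nonincreasing function $h$ on $(0,\infty)$, with $h(K)\sim c_\alpha^r\kappa_r/g(K)$ as $K\to\infty$, such that
\begin{equation}\label{eq:first}
\lambda\big(w\in I,\ \ell\geq K(w)\big)=\int_Ih(K(w))\,w^{-1-r\alpha}\,dw
\end{equation}
for every interval $I\subset(0,\infty)$ and every positive measurable function $K(\cdot)$. Moreover, for fixed $\xi>0$,
\begin{equation}\label{eq:spread}
\lambda\Big(w\geq\eps,\ \ell\geq K,\ \max_i|x_i/w-1|>\xi\Big)=o\big(\Lambda(\eps,K)\big)
\end{equation}
as $K\to\infty$, uniformly in $\eps>0$.
\end{lemma}

\begin{proof}
In the coordinates $w,u_1,\dots,u_{r-1}$, the intensity of the weights factorizes:
\[
\prod_{i=1}^rc_\alpha x_i^{-1-\alpha}\,dx_i=c_\alpha^r\,r^{-r\alpha}\,w^{-1-r\alpha}\,dw\,\prod_{i=1}^ru_i^{-1-\alpha}\,du_1\cdots du_{r-1}.
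\]
Given the weights, the event $\{\ell=k\}$ has probability $\frac{(rk)!}{(k!)^r}\big(\prod_iu_i^k\big)/G(\rho)$. Hence, for $k\in\N$ and measurable $f\geq0$,
\begin{equation}\label{eq:exact}
\frac1{r!}\int_{\{\ell=k\}}f(w,u)\,d\nu^r=\omega_k\int_0^\infty\bE\bigg[\frac{f(w,u^{(k)})}{G(\rho_k)}\bigg]\,w^{-1-r\alpha}\,dw,
\end{equation}
where
\[
\omega_k:=\frac{c_\alpha^r\,r^{-r\alpha}}{r!}\,\frac{(rk)!}{(k!)^r}\,\frac{\Gamma(k-\alpha)^r}{\Gamma(rk-r\alpha)}\sim\frac{c_\alpha^r}{(r-1)!}\,k^{1-r}.
\]
This proves (\ref{eq:first}) with $h(K):=\sum_{k\geq K}\omega_ke_k$. The asymptotics of $h$, with the constants (\ref{eq:kappa}), follow by summing the estimates of Lemma \ref{lem:escape}.

For (\ref{eq:spread}), note that $x_i/w=ru_i$, and that $ru_i^{(k)}$ has mean $1$ and variance at most $C/k$. By (\ref{eq:exact}), Chebyshev's inequality and $G\geq1$, the left side of (\ref{eq:spread}) is at most
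\[
C\eps^{-r\alpha}\sum_{k\geq K}k^{-r}\leq C\eps^{-r\alpha}K^{1-r}.
\]
Finally, $g(K)=o(K^{r-1})$ for every $r\geq2$.
\end{proof}

\subsection{Overlapping ties}

\begin{lemma}\label{lem:overlap}
Fix $M>1$. Let $H$ be the set of $r$-tuples with all weights in $[\eps,M\eps]$ and with $\ell\geq K$. If $K\to\infty$ and $\eps$ varies so that $\Lambda(\eps,K)$ stays bounded, then $\Delta(H)=o(\Lambda(\eps,K))$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(\eps,K)$ and $J:=\eps^{-\alpha}$. By assumption $J^r\leq Cg(K)$, and by (\ref{eq:first}), $\lambda(H)\leq C\Lambda$. Bounding $\bP(B_\z\geq1)$ by $\bE[B_\z]$, we get
\[
\Delta(H)\leq C\sum_{q=1}^{r-1}\Delta_q,
\]
where $\Delta_q$ is the $\nu^{2r-q}$-measure of the pairs $\z,\z'\in H$ that have their first $q$ tables in common.

\smallskip
\noindent\textit{Case $r=2$.} Given the weights of two tables, the probability that $\ell\geq K$ is at most $\rho^K$. Indeed, stop the sequence of labels at the first tie at a level $k\geq K$. Each possible stopped word has probability $\rho^k2^{-2k}$. No such word is a prefix of another, so the numbers $2^{-2k}$ sum to at most $1$ over these words.

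For weights in $[\eps,M\eps]$ we have
\[
\rho=1-\Big(\frac{x_1-x_2}{x_1+x_2}\Big)^2\leq\exp\Big(-\frac{(x_1-x_2)^2}{4M^2\eps^2}\Big),
\qquad\text{so}\qquad
\int_\eps^{M\eps}\rho^{K/2}\,x_2^{-1-\alpha}\,dx_2\leq\frac{CJ}{\sqrt K}.
\]
Given the three weights, the probability that both pairs are in $H$ is at most the geometric mean of the two separate probabilities. Integrating the common weight last, we obtain
\[
\Delta_1\leq CJ\,(J/\sqrt K)^2=C\Lambda\,J/\sqrt K.
\]
This is $o(\Lambda)$ because $J\leq CK^{1/4}$.

\smallskip
\noindent\textit{Case $r\geq3$.} For all $t>0$ and $k\in\N$,
\[
\nu\big(x\geq\eps,\ Y(t)=k\big)\leq c_\alpha J\int_0^\infty e^{-xt}\frac{(xt)^k}{k!}\,\frac{dx}x=\frac{c_\alpha J}k.
\]
A table that has size $k$ at some time in an interval $I=[s,s')$, with $s>0$, either has this size at time $s$ or jumps from $k-1$ to $k$ during $I$. Jumps occur at rate $x$. So for $k\geq2$,
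\begin{equation}\label{eq:visit}
\nu\big(\eps\leq x\leq M\eps,\ Y(t)=k\text{ for some }t\in I\big)\leq\frac{CJ}k\,(1+\eps|I|).
\end{equation}

Let $\sigma$ and $\sigma'$ be the first times at which $\z$ and $\z'$, respectively, are tied at a level at least $K$. By symmetry, we lose at most a factor $2$ in $\Delta_q$ by requiring $\sigma\leq\sigma'$. Fix $\z\in H$, and let $k_0\geq K$ be its level at time $\sigma$. For $m\geq0$, let $I_m$ be the possibly empty interval of times $t\geq\sigma$ at which
\[
Y_1(t)=\dots=Y_q(t)=k_0+m.
\]
If $\sigma\leq\sigma'<\infty$, then $\sigma'\in I_m$ for some $m$. Each of the other $r-q$ tables of $\z'$ then has size $k_0+m$ at some time in $I_m$. By (\ref{eq:visit}), the $\nu^{r-q}$-measure of the possible choices of these tables is at most
\[
C\sum_{m\geq0}\mathbf 1_{\{I_m\neq\emptyset\}}\Big(\frac J{K+m}\Big)^{r-q}(1+\eps|I_m|)^{r-q}.
\]

Now integrate over $\z$, using the strong Markov property at $\sigma$ with the weights fixed. The interval $I_m$ is nonempty exactly when the next $qm$ arrivals at the first $q$ tables are shared equally among them. This has probability at most $a_m(q)\leq C(1+m)^{-(q-1)/2}$. In that case $|I_m|$ is exponential with rate $x_1+\dots+x_q\geq\eps$, because the waiting times are independent of the labels. Therefore
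\[
\Delta_q\leq C\Lambda\sum_{m\geq0}(1+m)^{-(q-1)/2}\Big(\frac J{K+m}\Big)^{r-q}.
\]
The series converges, since $(q-1)/2+r-q\geq r/2>1$. Splitting it at $m=K$ gives
\[
\frac{\Delta_q}\Lambda\leq C\Big(\frac JK\Big)^{r-q}\times\begin{cases}K,&q=1,\\\sqrt K,&q=2,\\\log K,&q\geq3.\end{cases}
\]
From $J^r\leq Cg(K)$ we get $J/K\leq K^{-2/r+o(1)}$. As $r\geq3$, the three bounds are at most $K^{-1/3+o(1)}$, $K^{-1/6+o(1)}$ and $K^{-2/r+o(1)}$, respectively.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Set
\[
K_i:=b_{2^i},\qquad\eps_i:=2^{-i}K_i,\qquad\Lambda_i:=\Lambda(\eps_i,K_i)=\frac{2^{ir\alpha}}{K_i^{r\alpha}g(K_i)}.
\]
Since $b_n$ is nondecreasing, the terms of (\ref{eq:test}) with $2^i\leq n<2^{i+1}$ have a sum between $\Lambda_{i+1}/C$ and $C\Lambda_i$. So (\ref{eq:test}) converges if and only if $\sum_i\Lambda_i$ does. Also, $g(K)\leq K^r$ for $K\geq1$, so
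\begin{equation}\label{eq:Kbig}
\Lambda_i\leq1\quad\text{implies}\quad K_i\geq2^{i\alpha/2}.
\end{equation}
In this section we apply Lemma \ref{lem:lln} with $\xi=1/2$ and $\delta=\alpha/4$.

\medskip
\noindent\textit{The convergent case.} Fix $A\in\N$. By (\ref{eq:first}), the expected number of $r$-element sets of tables with $w\geq\eps_i/A$ and $\ell\geq K_i$ is at most $C\Lambda_i$. So almost surely, for every $A\in\N$, such sets exist for only finitely many $i$.

Suppose that $T_n\geq b_n$, with $n$ large and $2^i\leq n<2^{i+1}$. Then $r$ tables share a size at least $K_i$ at time $t_n$, and $t_n\leq2^{i+2}/S$ by (\ref{eq:clock}). By Lemma \ref{lem:lln}, each of their weights $x$ satisfies $K_i\leq\frac32xt_n+t_n^\delta$. By (\ref{eq:Kbig}), $t_n^\delta=o(K_i)$. Hence
\[
x\geq\frac{K_i}{2t_n}\geq\frac{S\eps_i}8.
\]
Taking $A\geq8/S$, we see that this happens for only finitely many $n$.

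\medskip
\noindent\textit{The divergent case.} We begin with two reductions.

Let $\bar b_n$ solve $\bar b_n^{\,r\alpha}g(\bar b_n)=n^{r\alpha}$, and replace $b_n$ by the nondecreasing sequence $\max\{b_n,\bar b_n\}$. This can only shrink the event in the theorem. It replaces $\Lambda_i$ by $\min\{\Lambda_i,1\}$, which preserves divergence. So we may assume that $\Lambda_i\leq1$ for all $i$.

Next we select indices whose $\eps_i$ lie in different dyadic intervals. Indices with $\eps_i\geq1$ have $\Lambda_i\leq1/g(2^i)$, so they contribute a finite sum. Group the others into the sets
\[
Q_m:=\{i:2^{-m}\leq\eps_i<2^{1-m}\},\qquad m\in\N.
\]
If $i_0=\min Q_m$ and $i\in Q_m$, then $\eps_i\geq\eps_{i_0}/2$ and $K_i\geq2^{i-i_0-1}K_{i_0}$. Since $g(yx)\geq\sqrt y\,g(x)$ for $y\geq1$, it follows that $\Lambda_i\leq C2^{-(i-i_0)/2}\Lambda_{i_0}$. So the set $Q$ of minima of the nonempty $Q_m$ satisfies $\sum_{i\in Q}\Lambda_i=\infty$.

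Fix $A\in\N$. For $i=\min Q_m$, let $H_i$ be the set of $r$-tuples such that
\[
\text{all weights lie in }[A2^{1-m},A2^{2-m})\qquad\text{and}\qquad K_i\leq\ell<2K_i.
\]
The condition on the weights holds whenever $w$ is in the middle third of this interval and every weight is within $w/10$ of $w$. Moreover $h(2K)/h(K)\to2^{-d}<1$. So Lemma \ref{lem:first} gives $\lambda(H_i)\geq\Lambda_i/C$ for large $i\in Q$. Lemma \ref{lem:overlap} gives $\Delta(H_i)=o(\Lambda_i)$. By Lemma \ref{lem:janson} and $\Lambda_i\leq1$,
\[
\bP(W(H_i)\geq1)\geq\Lambda_i/C\qquad\text{for large }i\in Q.
\]
These events depend on tables in disjoint ranges of weights, so they are independent. By the second Borel--Cantelli lemma, almost surely, for every $A\in\N$, infinitely many of them occur.

It remains to check that these ties happen early enough. Choose $A\geq10S$, and take a large $i\in Q$ and $r$ tables of $\eta$ that form a member of $H_i$. Their weights are at least $A\eps_i$. By Lemma \ref{lem:lln} and (\ref{eq:Kbig}), their sizes at time $s:=5\cdot2^i/A$ are at least $\frac52K_i-s^\delta\geq2K_i$. So their tie at level $\ell<2K_i$ begins at some time $t_n\leq s$. Here $n\geq K_i$ is large, and (\ref{eq:clock}) gives $n\leq2Ss\leq2^i$. Therefore
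\[
T_n\geq\ell\geq K_i=b_{2^i}\geq b_n.
\]
This produces arbitrarily large $n$ with $T_n\geq b_n$.\qed

\section{Proof of Theorem \ref{thm:last}}\label{sec:last}

Let $\eps_j:=(\Gamma(1-\alpha)j)^{-1/\alpha}$, so that $\nu(x\geq\eps_j)=j$. Let $\tau_j$ be the supremum of the times $t$ at which some value occurs at least $r$ times among the $j$ largest positive table sizes. Fix $y>0$ and put $s_j:=yk_j/\eps_j$. We will prove that
\begin{equation}\label{eq:mixing}
\bE\big[X\,\mathbf 1_{\{\tau_j\leq s_j\}}\big]\to\bE[X]\,\exp(-y^{-d})
\end{equation}
for every $\bP$-integrable function $X$ of $\eta$.

\medskip
\noindent\textit{Step 1: first moments.} For $a>0$, let $H_j(a):=\{w\geq a\eps_j,\ \ell\geq aws_j\}$. Since $c_\alpha\eps_j^{-\alpha}=\alpha j$, the definition of $k_j$ gives $\eps_j^{-r\alpha}h(k_j)\to r\alpha+d$. The function $h$ is nonincreasing and regularly varying with index $-d$. So (\ref{eq:first}) and dominated convergence yield
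\begin{equation}\label{eq:meanHj}
\lambda(H_j(a))=\eps_j^{-r\alpha}\int_a^\infty h(ayk_jv)\,v^{-1-r\alpha}\,dv\longrightarrow y^{-d}a^{-r\alpha-2d}.
\end{equation}

Fix $\xi\in(0,1/20)$ and define
\[
H_j^+:=H_j(1-10\xi),\qquad H_j^-:=H_j(1+10\xi)\cap\big\{(1+7\xi)\eps_j\leq x_i\leq\eps_j/\xi\text{ for all }i\big\}.
\]
Then $H_j^-\subset H_j^+$. A tuple in $H_j(1+10\xi)\setminus H_j^-$ has $w\geq\eps_j$ and $\ell\geq yk_j$. It also has either $\max_i|x_i/w-1|>\xi$ or $w>\eps_j/(2\xi)$. By Lemma \ref{lem:first}, these two possibilities contribute $o(1)$ and at most $C\xi^{r\alpha}$ to $\lambda$, where $C$ does not depend on $\xi$. With (\ref{eq:meanHj}), this gives
\begin{equation}\label{eq:pm}
\lim_{\xi\to0}\,\limsup_{j\to\infty}\,\big|\lambda(H_j^\pm)-y^{-d}\big|=0.
\end{equation}

\medskip
\noindent\textit{Step 2: comparison with $\tau_j$.} We claim that, with probability tending to one,
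\begin{equation}\label{eq:sandwich}
W(H_j^-)\geq1\ \text{ implies }\ \tau_j>s_j,\qquad\text{and}\qquad\tau_j>s_j\ \text{ implies }\ W(H_j^+)\geq1.
\end{equation}
We have $k_j\geq j$ for large $j$, and $s_j$ grows at most polynomially. So there is $\delta\in(0,1)$ such that, for large $j$, we have $t^\delta\leq\xi\eps_jt$ for all $t\geq s_j$. By Lemma \ref{lem:lln}, with probability tending to one,
\begin{equation}\label{eq:good}
|Y(t)/t-x|\leq\xi(x+\eps_j)\qquad\text{for all tables and all }t\geq s_j.
\end{equation}
By the law of large numbers for Poisson variables, the $j$th largest weight lies between $(1-\xi)\eps_j$ and $(1+\xi)\eps_j$ with probability tending to one. Assume both events. Then for all $t\geq s_j$, the $j$th largest size at time $t$ lies between $(1-3\xi)\eps_jt$ and $(1+4\xi)\eps_jt$.

Suppose that $r$ tables of $\eta$ form a member of $H_j^-$. By (\ref{eq:good}), their average size at time $s_j$ is at most $(1+2\xi)ws_j<\ell$. So they are tied at some time $t>s_j$. Their common size is then at least
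\[
\big((1-\xi)(1+7\xi)-\xi\big)\eps_jt>(1+4\xi)\eps_jt,
\]
so all of them are among the $j$ largest. This proves the first implication.

Conversely, suppose that $r$ of the $j$ largest tables have a common size $k$ at a time $t>s_j$. Then $k/t\geq(1-3\xi)\eps_j$. Averaging (\ref{eq:good}) over these tables gives $|k/t-w|\leq\xi(w+\eps_j)$. It follows that $w\geq(1-5\xi)\eps_j\geq\eps_j/2$, and then that $\ell\geq k\geq(1-3\xi)ws_j$. So the tables form a member of $H_j^+$, and (\ref{eq:sandwich}) is proved.

As a result, the symmetric difference of $\{\tau_j\leq s_j\}$ and $E_j:=\{W(H_j^-)=0\}$ has probability at most
\begin{equation}\label{eq:symdiff}
\lambda(H_j^+)-\lambda(H_j^-)+o(1).
\end{equation}

\medskip
\noindent\textit{Step 3: the limit.} Lemma \ref{lem:overlap}, with $\eps=\eps_j$, $K=yk_j$ and $M=1/\xi$, gives $\Delta(H_j^-)\to0$. By Lemma \ref{lem:janson},
\[
\bP(E_j)=\exp(-\lambda(H_j^-))+o(1).
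\]
Let $\mathcal G_j$ be the $\sigma$-field generated by the tables of weight greater than $\eps_j/\xi$. The event $E_j$ is independent of $\mathcal G_j$, and $\bE[X\mid\mathcal G_j]\to X$ in $L^1$ by martingale convergence. Hence $\bE[X\mathbf 1_{E_j}]-\bE[X]\,\bP(E_j)\to0$. Let $j\to\infty$ and then $\xi\to0$. By (\ref{eq:pm}), (\ref{eq:symdiff}) and the integrability of $X$, we obtain (\ref{eq:mixing}).

Now take $X=f(V)\,d\Pp/d\bP$, with $f$ bounded and measurable. Then (\ref{eq:mixing}) says that $(V,\eps_j\tau_j/k_j)\Rightarrow(V,\Phi)$ under $\Pp$. In particular $\tau_j\to\infty$ in probability. With probability tending to one we have $0<L_j<\infty$, and then $\tau_j=t_{L_j+1}$. So (\ref{eq:clock}) gives $L_j/(S\tau_j)\to1$ in probability. The theorem follows because $\eps_j/S=(V/(\Gamma(1-\alpha)j))^{1/\alpha}$.\qed

\section{Final remarks}

The proofs of the three theorems use only that the density (\ref{eq:tilt}) is an integrable function of the weights. The theorems therefore hold for every exchangeable partition whose ranked frequencies have a law that is absolutely continuous with respect to $\mathrm{PD}(\alpha,0)$.

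We have kept $r$ fixed. Letting it grow would describe the largest multiplicity near the critical size $n^{\alpha/(1+\alpha)}$, where the expression in Corollary \ref{cor:stairs} blows up. One could also ask for a series test that refines Theorem \ref{thm:lower}. Finally, we expect the distinction between $r=2$, $r=3$ and $r\geq4$ to appear for repeated degrees in preferential attachment trees. A proof would need a substitute for the independence between different ranges of weights.

\appendix
\section{Two technical estimates}

\subsection{Proof of Lemma \ref{lem:lln}}
If $Z$ is Poisson with mean $v$ and $p\in\N$ is fixed, then $\bE[(Z-v)^{2p}]\leq C(v+v^p)$. So for $m\in\N$,
\[
\bP\big(|Z-v|>\xi v+m^\delta\big)\leq\frac{C(v+v^p)}{(\xi v+m^\delta)^{2p}}\leq C\min\{v,1\}\,m^{-p\delta}.
\]
Substitute $v=xm$. The expected number of tables that violate the inequality of the lemma at time $m$ is then at most
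\[
Cm^{\alpha-p\delta}\int_0^\infty\min\{v,1\}\,v^{-1-\alpha}\,dv.
\]
The integral is finite, and the bound is summable in $m$ if $p\delta>2$. This proves the lemma at integer times. For $t\in[m,m+1]$, apply the integer case with $\xi/2$ and $\delta/2$, and use $Y(m)\leq Y(t)\leq Y(m+1)$.\qed

\subsection{Ties at a fixed time}
The following bound is used only for comparison with our theorems.

\begin{lemma}\label{lem:fixed}
For all $n,K\geq1$ we have $\Pp(T_n\geq K)\leq Cn^{r\alpha}K^{-D}$.
\end{lemma}

\begin{proof}
We may assume $K\leq n$. Write $(a)_m:=a(a+1)\cdots(a+m-1)$, and let $rk\leq n$. By exchangeability and the seating rule, $r$ given disjoint $k$-element subsets of $[n]$ are all parts of $\sP_n$ with probability
\[
\frac{\big((1-\alpha)_{k-1}\big)^r\,(\theta+r\alpha)_{n-rk}}{(\theta+1)_{n-1}}\,\prod_{i=1}^{r-1}(\theta+i\alpha).
\]
There are $n!/(r!\,(k!)^r(n-rk)!)$ unordered choices of these sets. Hence
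\[
\Pp(N_n(k)\geq r)\leq\E\binom{N_n(k)}r\leq Ck^{-D-1}\,n^{1-\theta}\,(n-rk+1)^{\theta+r\alpha-1}.
\]
The terms with $K\leq k\leq n/(2r)$ sum to at most $Cn^{r\alpha}K^{-D}$. Since $\theta+r\alpha>0$, those with $k>n/(2r)$ sum to at most $Cn^{r\alpha-D}\leq Cn^{r\alpha}K^{-D}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABK} T. Antal, E. Ben-Naim and P. L. Krapivsky. First-passage properties of the P\'olya urn process. \emph{J. Stat. Mech.} (2010), P07009.

\bibitem{BKW} C. Banderier, M. Kuba and M. Wallner. Phase transitions of composition schemes: Mittag-Leffler and mixed Poisson distributions. \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{BF} B. Bercu and S. Favaro. A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens--Pitman model. \emph{Stochastic Process. Appl.} 178 (2024).

\bibitem{CWC} D. Cirkovic, T. Wang and D. B. H. Cline. On tail inference in scale-free inhomogeneous random graphs. arXiv:2410.22703 (2024).

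\bibitem{DE} A. Dvoretzky and P. Erd\H{o}s. Some problems on random walk in space. In \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 353--367.

\bibitem{DO} J. S. Dyer and A. B. Owen. Correct ordering in the Zipf--Poisson ensemble. arXiv:1101.2481 (2011).

\bibitem{GW} J. Garza and Y. Wang. Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946 (2026).

\bibitem{Janson} S. Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1 (1990), 221--229.

\bibitem{JFRT} B. Jiang, D. R. Figueiredo, B. Ribeiro and D. Towsley. On the duration and intensity of competitions in nonlinear P\'olya urn processes with fitness. arXiv:1604.02097 (2016).

\bibitem{KR} P. L. Krapivsky and S. Redner. Distinct degrees and their distribution in complex networks. arXiv:1304.1951 (2013).

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

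\bibitem{POR} A. Pereira, R. I. Oliveira and R. Ribeiro. Concentration in the Generalized Chinese Restaurant Process. arXiv preprint, June 2018.

\bibitem{Pitman} J. Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem{PY} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25 (1997), 855--900.

\bibitem{Wallstrom} T. C. Wallstrom. The equalization probability of the P\'olya urn. arXiv:1104.5297 (2011).

\end{thebibliography}

\end{document}
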